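# Critical nonlinearity for distributed dynamic stochastic approximation over time-varying networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much nonlinearity in the dynamics of a moving root is tolerated by the distributed stochastic approximation algorithm of Fu, Chen and Zhao. The flow of the root may differ permanently from a well-conditioned affine flow by a smooth term with Lipschitz constant $\delta$. We assume martingale difference observation noise, summable dynamic noise, a Lyapunov condition, uniform connectivity, and a root of dimension at least two. Over doubly stochastic networks of $N\ge3$ agents, the critical value of $\delta$ for almost sure tracking lies between $1/(2N-1)$ and $\sin(\pi/(2N))$, however slowly the networks are allowed to mix. Over row stochastic networks with a fixed connectivity window and a fixed lower bound $\kappa\le1/4$ on the weights, it is $\exp(-\Theta(\sqrt N))$; here the local functions are weighted by the influence of the agents. In the counterexamples every agent would converge alone, while the network fails to agree with positive probability from every initial value.

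**Keywords:** Distributed algorithm, Dynamic stochastic approximation, Time-varying network, Nonlinear dynamics, Counterexample

## 1 Introduction

Networks of sensors are often required to follow a quantity that moves according to a known law. Dynamic stochastic approximation [2–4] treats this task for one observer, and distributed stochastic approximation [5, 6] treats a network with a fixed root. Fu, Chen and Zhao [1] combined the two. In their algorithm each agent averages the predictions $g_k(x_{j,k})$ of its neighbors and adds a correction based on its own observation. They proved convergence over doubly stochastic networks when the maps $g_k$ differ from translations by summable amounts. They also proposed two extensions: weaker conditions on the dynamics, and unbalanced networks.

Averaging commutes with affine maps, such as the linear dynamics used in distributed online optimization [7]. It does not commute with nonlinear maps, so nonlinear prediction can sustain disagreement. Local synchronization criteria for coupled maps [8] apply near agreement. A direct global perturbation argument requires the nonlinearity to be small compared with the reciprocal of the mixing time. For $N$ agents this time can be of order $N^2$ in the doubly stochastic case, with further factors for small weights and long communication gaps [9]. In the unbalanced case it can be exponential in $N$ [10].

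In this paper we find the correct scale, which differs from the reciprocal mixing time in both cases. Nonlinearity is measured by a Lipschitz constant $\delta$ of the flow, which need not vanish with time. We work with smooth dynamics, martingale difference noise and a Lyapunov condition. First, we prove convergence over every uniformly connected doubly stochastic network when $\delta<1/(2N-1)$. Second, for row stochastic networks with fixed weight and connectivity bounds, we prove convergence to the root of the influence-weighted sum when $\delta<e^{-C\sqrt N}$. Finally, in dimension at least two, we construct examples showing that the first bound is optimal within a factor $\pi$, and the second up to the constant $C$ when weights as small as $1/4$ are allowed. Thus the two extensions proposed in [1] severely restrict each other.

Several ingredients have earlier sources. The sum of pairwise distances is used as a potential for gossiping in [12] and for regular branching programs in [13]. Our ring example is related to the critical angle $\pi/N$ of cyclic pursuit [11]. For unbalanced networks we connect the problem with the coin problem for branching programs. We use the collision argument of Brody and Verbin [14] and the interwoven restrictions of Steinberger [15], which give the bound $O(\log T)^{w-2}$ on the first Fourier level of programs of length $T$ and width $w$ [16, Theorem 1.5]. We need a sharper dependence on $w$, analogous to Rossman's bound for formulas [17], and prove it in Lemma 3. The unbalanced example uses amplification by recursive formulas, as in [18, 19], but with an imaginary bias.

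Section 2 describes the problem and the algorithm, and Section 3 states the assumptions and results. Section 4 contains the estimates on the network. Convergence is proved in Section 5, and the counterexamples are given in Section 6. Section 7 concludes.

## 2 Problem formulation and distributed root-tracking algorithm

### 2.1 Problem formulation

At time $k\ge0$, agent $i\in\mathcal V=\{1,\dots,N\}$ listens to a set $N_i(k)$ of agents, which contains $i$. The row stochastic matrix $W(k)=[w_{ij}(k)]$ has $w_{ij}(k)>0$ exactly when $j\in N_i(k)$. Set $\Phi(k,s)=W(k)\cdots W(s)$ and $\Phi(s-1,s)=\mathbf I$. Under C4 below, $\Phi(k,s)\to\mathbf 1\mu^T(s)$ as $k\to\infty$, for a probability vector $\mu(s)$.

Agent $i$ has a local function $f_{i,k}:\mathbb R^l\to\mathbb R^l$. The global function and its root $\theta_k$ satisfy

$$f_k=\sum_{i=1}^N\mu_i(k)f_{i,k},\qquad \theta_{k+1}=g_k(\theta_k)+\xi_{k+1}.\tag{1}$$

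For doubly stochastic matrices $\mu_i(k)=1/N$, as in [1].

We say that the dynamics has *distortion at most* $\delta\in[0,1)$ if

$$g_k=\phi_{k+1}\circ\phi_k^{-1},\qquad \phi_k(z)=A_k\big(z+\psi_k(z)\big)+b_k,\qquad \|D\psi_k(z)\|\le\delta.\tag{2}$$

Here $\sup_k(\|A_k\|+\|A_k^{-1}\|)<\infty$, the vectors $b_k$ are arbitrary, and the $\psi_k$ are $C^2$ maps whose second derivatives are bounded uniformly in $k$ and $z$. The maps $\phi_k$ and $\phi_k^{-1}$ are then diffeomorphisms with uniformly bounded first and second derivatives.

Assumption A6 of [1], if imposed at all possible roots, says that $g_k-\mathrm{id}$ is $\gamma_k$-Lipschitz with $\sum_k\gamma_k<\infty$. Then $g_k\circ\cdots\circ g_s-\mathrm{id}$ has Lipschitz constant at most $\prod_{j\ge s}(1+\gamma_j)-1$, which vanishes as $s\to\infty$. Apart from smoothness, that assumption corresponds to arbitrarily small $\delta$.

### 2.2 Algorithm

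Fix $x^*\in\mathbb R^l$ and positive numbers $M_m$ increasing to infinity. Set $h_k=g_k\circ\cdots\circ g_0$. Agent $i$ keeps an estimate $x_{i,k}$ and a truncation number $\sigma_{i,k}$, with $\sigma_{i,0}=0$. Let $\hat\sigma_{i,k}=\max_{j\in N_i(k)}\sigma_{j,k}$.

If $\sigma_{i,k}<\hat\sigma_{i,k}$, then $x'_{i,k+1}=h_k(x^*)$. Otherwise

$$x'_{i,k+1}=\sum_jw_{ij}(k)g_k(x_{j,k})+a_kO_{i,k+1},\qquad O_{i,k+1}=f_{i,k+1}(g_k(x_{i,k}))+\epsilon_{i,k+1},\tag{3}$$

where a neighbor with $\sigma_{j,k}<\sigma_{i,k}$ contributes $h_k(x^*)$ in place of $g_k(x_{j,k})$. Finally,

$$(x_{i,k+1},\sigma_{i,k+1})=\begin{cases}(x'_{i,k+1},\ \hat\sigma_{i,k}),&\|x'_{i,k+1}-h_k(x^*)\|\le M_{\hat\sigma_{i,k}},\\ (h_k(x^*),\ \hat\sigma_{i,k}+1),&\text{otherwise.}\end{cases}\tag{4}$$

**Remark 1** The convention for neighbors with smaller truncation numbers is that of [6]. It is not displayed in the recursion in [1], but it is implicit in Lemma 3 there. Our counterexamples keep all truncation numbers equal, so they apply with or without it.

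## 3 Assumptions and main results

### 3.1 Assumptions

The numbering parallels that of [1]. All data except the observation noise are deterministic.

**C1** $a_k>0$, $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$.

**C2** There is a $C^2$ function $v$ with $v(0)=0$, $v(y)>0$ for $y\ne0$, and $v(y)\to\infty$ as $\|y\|\to\infty$, such that for all $0<r_1<r_2$

$$\sup_k\ \sup_{r_1\le\|z-\vartheta_k\|\le r_2}v_x^T(z-\vartheta_k)\,D\phi_k(z)^{-1}f_k(\phi_k(z))<0,\qquad\vartheta_k\triangleq\phi_k^{-1}(\theta_k).$$

**C3** The $f_{i,k}$ are uniformly equi-continuous, and $\sup_{i,k}\|f_{i,k}(\theta_k)\|<\infty$.

**C4** The positive entries of $W(k)$ are at least $\kappa>0$. The union of the graphs at any $B$ consecutive times is strongly connected.

**C5** The $\{\epsilon_{i,k}\}_k$ are martingale differences for a common filtration, and $\sup_{i,k}E\|\epsilon_{i,k}\|^2<\infty$.

**C6** The dynamics has distortion at most $\delta$.

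**C7** $\sum_k\|\xi_k\|<\infty$.

C2 is the usual Lyapunov condition, written in coordinates that move with the flow. The connectivity required by C4 follows from A4 c), d) of [1], which also require each recurring edge to appear in every window. Our conditions on the step-sizes, the observation noise and $v$ are stronger than those of [1], so the convergence theorem below does not contain theirs.

By C4, the set of agents reachable from a given one grows in every $B$ steps until it is $\mathcal V$. Hence every entry of a product of at least $NB$ consecutive matrices is at least $p_0\triangleq\kappa^{NB}$. It follows that $\Phi(k,s)\to\mathbf 1\mu^T(s)$ geometrically in $k-s$, with

$$\mu^T(k)=\mu^T(k+1)W(k),\qquad\mu_i(k)\ge p_0.\tag{5}$$

### 3.2 Main results

Fix $N,l,\kappa,B$. Let $\delta_{\rm row}$ be the supremum of the $\delta\in[0,1)$ for which C1–C7 imply $x_{i,k}-\theta_k\to0$ almost surely for all $i$, for every choice of $x^*$, $\{M_m\}$ and initial values. Define $\delta_{\rm ds}$ in the same way, with all $W(k)$ doubly stochastic.

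**Theorem 1** *If $l\ge2$, $N\ge3$, $\kappa\le1/2$ and $B\ge1$, then*

$$\frac1{2N-1}\le\delta_{\rm ds}\le\sin\frac{\pi}{2N}.$$

**Theorem 2** *If $l\ge2$, $\kappa\le1/4$ and $B\ge1$, then there is $C=C(\kappa,B)$ such that for all sufficiently large $N$*

$$e^{-C\sqrt N}\le\delta_{\rm row}\le e^{-\sqrt N/12}.$$

Both lower bounds follow from one criterion. For $Z=(z_1,\dots,z_N)$, with scalar or vector entries, define

$$q_{i,k}(Z)=\sum_{j,m}w_{ij}(k)w_{im}(k)\|z_j-z_m\|,\qquad Q_k(Z)=\sum_i\mu_i(k+1)q_{i,k}(Z),$$

$$\Gamma_k(Z)=\sum_{t\ge k}Q_t\big(\Phi(t-1,k)Z\big),\qquad V=\sup_{k,j}\frac{\Gamma_k(\mathbf e_j)}{\mu_j(k)},$$

where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^N$. We call $V$ the *variation of the network*. It is finite under C4.

**Theorem 3** *Assume C1–C7, and that either $\delta<1/(1+V)$ or $l=1$. Then almost surely:*

*i) only finitely many truncations occur;*

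*ii) $x_{i,k}-\theta_k\to0$ for all $i\in\mathcal V$.*

**Remark 2** For $l=1$ or $N=1$, Theorem 3 allows every $\delta<1$. The obstruction therefore comes from averaging vectors in changing nonlinear coordinates. The upper bounds concern algorithm (3)–(4). They do not apply to a different algorithm that inverts the accumulated flow before averaging.

## 4 Auxiliary results

Write $\|Z\|=\max_i\|z_i\|$ and $d(Z)=\max_{i,j}\|z_i-z_j\|$. In the coordinates $z=\phi_k^{-1}(x)$, prediction followed by averaging is the map

$$\mathcal M_k(Z)_i=\phi_{k+1}^{-1}\Big(\sum_jw_{ij}(k)\phi_{k+1}(z_j)\Big).$$

It does not depend on $A_{k+1}$ or $b_{k+1}$.

**Lemma 1** *Assume C4 and C6, with $\delta<1/(1+V)$ or $l=1$. There are $C>0$ and $\rho\in(0,1)$ such that every sequence with $Z_{k+1}=\mathcal M_k(Z_k)+U_k$ for $s\le k<t$ satisfies*

$$d(Z_t)\le C\rho^{t-s}d(Z_s)+C\sum_{k=s}^{t-1}\rho^{t-k}\|U_k\|.\tag{6}$$

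*Proof* Let $y=\mathcal M_k(Z)_i$ and $\bar y=\sum_jw_{ij}(k)z_j$. Then

$$y-\bar y=\sum_jw_{ij}(k)\big(\psi_{k+1}(z_j)-\psi_{k+1}(y)\big).$$

Since $\sum_jw_{ij}(k)\|z_j-\bar y\|\le q_{i,k}(Z)$, this gives

$$\|y-\bar y\|\le\frac{\delta}{1-\delta}\,q_{i,k}(Z).\tag{7}$$

Each $\Gamma_k$ is a seminorm, invariant under a common translation of the $z_j$. Therefore

$$\Gamma_k(Z)\le V\sum_j\mu_j(k)\|z_j\|,\qquad\Gamma_k(Z)\le Vd(Z).$$

Also $\Gamma_{k+1}(W(k)Z)=\Gamma_k(Z)-Q_k(Z)$. If $\delta<1/(1+V)$, then $c_0=1-V\delta/(1-\delta)>0$, and (7) yields

$$\Gamma_{k+1}(Z_{k+1})\le\Gamma_k(Z_k)-c_0Q_k(Z_k)+V\|U_k\|.\tag{8}$$

For $j\in N_i(k)$ we have $\|z_i-z_j\|\le Q_k(Z)/(p_0\kappa^2)$. By this and (7), each agent moves by at most $C(Q_k(Z_k)+\|U_k\|)$ at step $k$. Connectivity over $B$ steps now gives

$$d(Z_k)\le C\sum_{r=k}^{k+B-1}\big(Q_r(Z_r)+\|U_r\|\big).\tag{9}$$

Applied with $\psi=0$ and $U=0$, this shows $d(Z)\le C\Gamma_k(Z)$. From (8), (9) and $\Gamma_k\le Vd$ we obtain, for some $c_1\in(0,1)$,

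$$\Gamma_{k+B}(Z_{k+B})\le(1-c_1)\Gamma_k(Z_k)+C\sum_{r=k}^{k+B-1}\|U_r\|.$$

Iterating, and using (8) on the last incomplete window, proves (6).

If $l=1$, the mean value theorem gives $\sum_jw_{ij}(k)\lambda_j(z_j-y)=0$ with $\lambda_j\in[1-\delta,1+\delta]$. Thus $\mathcal M_k(Z_k)=\tilde W(k)Z_k$, where $\tilde W(k)$ satisfies C4 with $\kappa(1-\delta)/(1+\delta)$ in place of $\kappa$. The geometric convergence of its products gives (6). $\square$

**Lemma 2** *If C4 holds and all $W(k)$ are doubly stochastic, then $V\le2(N-1)$.*

*Proof* Let $G(Z)=\sum_{i,j}\|z_i-z_j\|$. Since the columns of $W(k)$ sum to one,

$$G(W(k)Z)\le\sum_{i\ne i'}\sum_{j,m}w_{ij}(k)w_{i'm}(k)\|z_j-z_m\|=G(Z)-NQ_k(Z).$$

Summing over time gives $N\Gamma_k(\mathbf e_j)\le G(\mathbf e_j)=2(N-1)$. $\square$

For unbalanced networks we need branching programs. A *program* of length $T$ and width $w$ has sets of states $S_0,\dots,S_T$, with $|S_0|=1$, $|S_t|\le w$ for $t\ge1$, and $S_T=\emptyset$. Its layer $t$ consists of two maps $\alpha_t^\pm:S_{t-1}\to S_t\sqcup[0,1]$. The program reads independent fair signs $\chi_t$ and applies $\alpha_t^{\chi_t}$. It halts on reaching a number, which is its output $F$. Set

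$$Y_t=E[F\mid\chi_1,\dots,\chi_t],\qquad I_t=E|Y_t-Y_{t-1}|.$$

The *value* of a state is the expected output from it, and the value of a number is that number. Thus $Y_t$ is the value reached at time $t$.

**Lemma 3** *For every such program with $EF=p>0$ and every $r\ge2$,*

$$\sum_tI_t\le4\,T^{1/r}(9r)^w\,p\log_2(2/p).\tag{10}$$

*Proof* Let $1/r+1/r'=1$. We first prove by induction on $w$ that

$$\Big(\sum_tI_t^{r'}\Big)^{1/r'}\le(9r)^w.\tag{11}$$

For $w=0$ only $I_1$ can be nonzero, and $I_1\le1$.

Let $w\ge1$. Add unreachable states so that $S_t=\{1,\dots,w\}$ for $1\le t<T$, numbered in nondecreasing order of value. Exchanging the two successors of a state does not change the law of the path, so it does not change any $I_t$. We may therefore assume that the $+$ successor has value at least that of the $-$ successor, and index at least as large when both are states. Then $I_t=E[F\chi_t]$.

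If both maps of a layer $t\ge2$ are permutations of $\{1,\dots,w\}$, then $\alpha_t^+\ge\alpha_t^-$ forces them to coincide. Such a layer has $I_t=0$, and we merge it into the preceding one.

Say that a remaining layer $t\ge2$ *collapses* if the image of $\alpha_t^{\chi_t}$ contains at most $w-1$ states. These events are independent and have probability at least $1/2$. Append a fictitious collapsing layer at the end. Let $\nu_t\ge1$ be the distance from $t$ to the next collapsing layer. For $n=1,2,4,\dots$, the event $E_{t,n}=\{n\le\nu_t<2n\}$ has probability at most $2^{1-n}$ and depends only on $\chi_{t+1},\dots,\chi_{t+2n-1}$.

Fix $n$ and a residue class $\mathcal R$ modulo $2n$. Reveal the signs outside $\mathcal R$. They determine $\mathcal J=\{t\in\mathcal R:E_{t,n}\text{ occurs}\}$. Reveal also the signs in $\mathcal R\setminus\mathcal J$, and denote all this information by $\mathcal H$. Given $\mathcal H$, the signs in $\mathcal J$ are independent and fair, and a collapse lies strictly between any two of them. Hence $F$ is computed from them by a program of width $w-1$.

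In every program $|E[F\chi_t]|\le I_t$. By induction, the variables $\zeta_t=\mathbb I_{E_{t,n}}E[F\chi_t\mid\mathcal H]$ therefore satisfy

$$\sum_{t\in\mathcal R}|\zeta_t|^{r'}\le(9r)^{(w-1)r'}.$$

Hölder's inequality gives

$$\big|E[F\chi_t\mathbb I_{E_{t,n}}]\big|=|E\zeta_t|\le2^{(1-n)/r}\big(E|\zeta_t|^{r'}\big)^{1/r'}.$$

Sum the $r'$th powers over the $2n$ classes, and apply Minkowski's inequality in $n$. The left side of (11) is at most

$$(9r)^{w-1}\sum_{n=1,2,4,\dots}2n\,2^{(1-n)/r}\le(9r)^{w-1}\,4\sqrt2\int_0^\infty2^{-x/r}dx\le(9r)^w.$$

This proves (11), and hence $\sum_tI_t\le T^{1/r}(9r)^w$.

For $0\le j\le\log_2(1/p)$, consider the stage from the first time that $Y_t\ge2^jp$ to the first time that $Y_t\ge2^{j+1}p$, or to the end. By Doob's inequality this stage is entered with probability at most $2^{-j}$. Since $Y_t\le2Y_{t-1}$, a nonempty stage ends with $Y\le2^{j+2}p$. Given its start, it is a program of width $w$ and length at most $T$, with output $Y/(2^{j+2}p)$. Each stage thus contributes at most $4pT^{1/r}(9r)^w$. There are at most $\log_2(2/p)$ stages, which proves (10). $\square$

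**Lemma 4** *Under C4, $V\le e^{C\sqrt N}$, where $C$ depends only on $\kappa$ and $B$.*

*Proof* We may assume $N\ge2$. Let $H_t:\mathcal V\to\mathcal V$ be random maps with independent values and $P(H_t(i)=j)=w_{ij}(t)$. Fix $k$, an agent $i_0$, and a horizon $T^*$. Define the backward walk by $X_0\sim\mu(k+T^*)$ and $X_{n+1}=H_{k+T^*-n-1}(X_n)$, and set

$$Y_n=P(X_{T^*}=i_0\mid X_0,\dots,X_n),\qquad \mathrm{var}(\ell)=\sum_{b=1}^{T^*/\ell}E|Y_{b\ell}-Y_{(b-1)\ell}|.$$

We take $T^*$ divisible by all block lengths $\ell$ used below.

For $t=k+T^*-n-1$, (5) shows that $Q_t(\Phi(t-1,k)\mathbf e_{i_0})$ is the expected distance between two conditionally independent copies of $Y_{n+1}$ given $X_n$. This is at most $2E|Y_{n+1}-Y_n|$. It suffices to prove $\mathrm{var}(1)\le e^{C\sqrt N}\mu_{i_0}(k)$ uniformly in $T^*$.

*Step 1: coalescence.* In $mB$ steps a walker can reach at least $\min(m+1,N)$ vertices. Among more than $\max(1,N/m)$ distinct walkers, two can therefore reach the same vertex. Until their first meeting, their paths use different variables $H_t(i)$. So a merger occurs with probability at least $\kappa^{2mB}$.

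Divide $\ell$ steps into $N$ groups of $\lfloor\ell/(NmB)\rfloor$ such attempts. It follows that the composition of $\ell$ consecutive maps has more than $\max(1,N/m)$ points in its image with probability at most

$$N\exp\big(-\kappa^{2mB}\lfloor\ell/(NmB)\rfloor\big).\tag{12}$$

Set $m_j=2^j\lceil\sqrt N\rceil$ and $\ell_j=2^{Lm_j}$ for $1\le j\le J$, where $J\ge1$ is the first index with $m_J\ge N$. Then $\ell_{j+1}=\ell_j^2$ and $N\le m_j^2$. For a sufficiently large integer $L=L(\kappa,B)$, we have $\ell_j\ge NB$, and the bound (12) at $(m_j,\ell_j)$ is at most

$$Ne^{-\sqrt{\ell_j}}\le\eta_j\triangleq p_0/(2\ell_j^2).$$

*Step 2: comparison of consecutive scales.* Let $j<J$. Consider a block of length $\ell_{j+1}$, divided into $T=\ell_j$ sub-blocks, and condition on its starting vertex. Let $p_i\ge p_0$ be the probability that it ends at $i$. Let $Y_b^{(i)}$ be the conditional probability of this event after $b$ sub-blocks.

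Draw two independent copies of each sub-block map, and choose between them by a fair sign. The resulting walk has the correct law. Given the copies, the indicator of ending at $i$ is the output of a program. Except with probability $2T\eta_j$, its width is at most $2N/m_j\le2^{1-j}\sqrt N$.

The martingale increment of this program at layer $b$ is half the difference between the values of the chosen and the unchosen successors. Averaging over the unchosen copy and all later copies turns it into $(Y_b^{(i)}-Y_{b-1}^{(i)})/2$. By Jensen's inequality, Lemma 3 with $r=4^j$, and the concavity of $p\log_2(2/p)$,

$$\sum_bE|Y_b^{(i)}-Y_{b-1}^{(i)}|\le8T^{1/r}(9r)^{2^{1-j}\sqrt N}p_i\log_2(2/p_i)+4T^2\eta_j\le K_jp_i,$$

where

$$K_j=10\,\ell_j^{\,4^{-j}}(9\cdot4^j)^{2^{1-j}\sqrt N}\log_2(2/p_0).$$

Let $y$ be the value of $Y$ at the start of the block, and $y_i$ its final value if the block ends at $i$. After $b$ sub-blocks, $Y-y=\sum_i(y_i-y)Y_b^{(i)}$. The variation within the block is therefore at most $K_j\sum_ip_i|y_i-y|$. Summing over blocks gives

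$$\mathrm{var}(\ell_j)\le K_j\,\mathrm{var}(\ell_{j+1}).$$

*Step 3: the extreme scales.* By Jensen's inequality, the $L^1$ norm of one martingale increment is at most twice that of the increment over a block containing it. Hence $\mathrm{var}(1)\le2\ell_1\mathrm{var}(\ell_1)$.

In $\mathrm{var}(\ell_J)$, the last block contributes at most $2EY_{T^*}=2\mu_{i_0}(k)$. A block followed by $n\ge1$ others contributes at most $\eta_J^n$, because all walkers merge in those $n$ blocks with probability at least $1-\eta_J^n$. Thus $\mathrm{var}(\ell_J)\le3\mu_{i_0}(k)$.

Altogether $V\le12\ell_1\prod_{j<J}K_j$. Since $J=O(\log N)$,

$$\log V\le C\sqrt N+C\sum_{j<J}\big(j2^{-j}\sqrt N+\log N\big)=O(\sqrt N).\qquad\square$$

## 5 Proof of the convergence result

Assume the conditions of Theorem 3. Set $z_{i,k}=\phi_k^{-1}(x_{i,k})$, $Z_k=(z_{i,k})_i$ and $z^*=\phi_0^{-1}(x^*)$. Then

$$g_k(x_{j,k})=\phi_{k+1}(z_{j,k}),\qquad h_k(x^*)=\phi_{k+1}(z^*),\qquad\|\vartheta_{k+1}-\vartheta_k\|\le C\|\xi_{k+1}\|.$$

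In particular $\{\vartheta_k\}$ is bounded. By C3, the functions $f_{i,k}\circ\phi_k$ are uniformly bounded on bounded sets and have a common modulus of continuity $\varpi$.

Call step $k$ *$R$-regular* if all truncation numbers are equal at time $k$, $\|Z_k\|\le R$, and no truncation occurs at this step. At such a step,

$$Z_{k+1}=\mathcal M_k(Z_k)+U_k,\qquad\|U_k\|\le C_Ru_k,\qquad u_k\triangleq a_k\big(1+\max_i\|\epsilon_{i,k+1}\|\big).\tag{13}$$

Write $\bar z_k=\sum_i\mu_i(k)z_{i,k}$, $d_k=d(Z_k)$, $v_k=v(\bar z_k-\vartheta_k)$, and

$$G_k=v_x^T(\bar z_k-\vartheta_{k+1})D\phi_{k+1}(\bar z_k)^{-1},\qquad\zeta^R_{k+1}=a_k\mathbb I_{[\|Z_k\|\le R]}\,G_k\sum_i\mu_i(k+1)\epsilon_{i,k+1}.$$

By C1 and C5, almost surely $\sum_ku_k^2<\infty$ and $\sum_k\zeta_k^R$ converges for every integer $R$. Fix such a sample path.

**Lemma 5** *For every integer $R$ and every $\alpha>0$ there are $s_0$ and $\eta>0$ with the following properties. Let $s\ge s_0$ and $d_s\le\eta$.*

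*i) If steps $s,\dots,t-1$ are $R$-regular, then $d_t\le1$. If also $v_s\le\alpha$, then $v_t\le2\alpha$.*

*ii) If all steps from $s$ on are $R$-regular, then $v_k\le\alpha$ for infinitely many $k$.*

*Proof* By Lemma 1 and Young's convolution inequality,

$$\sum_{k=s}^td_k^2\le C_R\Big(d_s^2+\sum_{k\ge s}u_k^2\Big).\tag{14}$$

The right side can be made arbitrarily small. In particular $d_t\le1$.

Expanding $\phi_{k+1}$ at $\bar z_k$, and its inverse at $\phi_{k+1}(\bar z_k)$, gives

$$z_{i,k+1}=\sum_jw_{ij}(k)z_{j,k}+a_kD\phi_{k+1}(\bar z_k)^{-1}O_{i,k+1}+O(d_k^2+u_k^2).$$

Average with the weights $\mu_i(k+1)$, use (5), and expand $v$. For large $k$,

$$v_{k+1}\le v_k+a_k\big[G_kf_{k+1}(\phi_{k+1}(\bar z_k))+C_R\varpi(d_k)\big]+\zeta^R_{k+1}+C_R\big(d_k^2+u_k^2+\|\xi_{k+1}\|\big).\tag{15}$$

The bracket is bounded. By C2 and (14), for large $s_0$ and small $\eta$ it is at most a fixed $-c<0$ whenever $v_k>\alpha$. We may also arrange that $a_k$ times the bracket never exceeds $\alpha/2$, and that the terms after it sum to at most $\alpha/2$ over every subinterval of $[s,t)$.

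Summing (15) from the last time at which $v_k\le\alpha$ proves i). If ii) failed, then (15) and $\sum_ka_k=\infty$ would give $v_k\to-\infty$. $\square$

*Proof of Theorem 3* Suppose that the truncation numbers are unbounded. Let $\tau_m\ge m$ be the first time that one of them equals $m$.

An agent whose number has just become $m$ is at $z^*$. An agent with the current largest number $m$ uses only $z^*$ and the states of agents with number $m$. Since $u_k\to0$, induction over the $NB$ steps after $\tau_m$ shows that these agents stay within $o(1)$ of $z^*$ as $m\to\infty$, and that no number exceeds $m$. By C4, all numbers equal $m$ at time $s=\tau_m+NB$.

Put $\alpha=1+\sup_kv(z^*-\vartheta_k)$. Choose an integer $R$ such that $v(z-\vartheta_k)\le2\alpha$ implies $\|z\|\le R-1$ for every $k$. For large $m$ we have $s\ge s_0$, $d_s\le\eta$ and $v_s\le\alpha$.

If steps $s,\dots,t-1$ are $R$-regular, Lemma 5 i) gives $\|Z_t\|\le R$. Then $\|x'_{i,t+1}-h_t(x^*)\|\le C_R<M_m$ for large $m$, so step $t$ is also $R$-regular. Hence no further truncation occurs, a contradiction. This proves i).

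The truncation numbers are thus eventually constant, and equal by C4. By (4), $\{Z_k\}$ is bounded, so all late steps are $R$-regular for some $R$. Lemma 1 gives $d_k\to0$. Lemma 5 then gives $\limsup_kv_k\le2\alpha$ for every $\alpha>0$. Therefore $z_{i,k}-\vartheta_k\to0$, which implies ii). $\square$

Theorem 3, with Lemmas 2 and 4, proves the lower bounds in Theorems 1 and 2.

## 6 Counterexamples

Identify the first two coordinates of $\mathbb R^l$ with $\mathbb C$. Throughout this section

$$f_{i,k}(x)=\theta_k-x,\qquad\xi_k=0,$$

and the $\epsilon_{i,k}$ are independent standard Gaussian vectors. The $A_k$ may be any orthogonal matrices, and $\theta_0$ and the $b_k$ are arbitrary. The maps $\psi_k$ will be smooth and periodic in $k$, with $\delta<1/\sqrt2$.

C2 holds with $v(y)=\|y\|^2/2$. To see this we may take $A_k=\mathbf I$, since $A_k$ cancels. Let $y=z-\vartheta_k$, $u=\phi_k(z)-\phi_k(\vartheta_k)$ and $u'=D\phi_k(z)^{-1}u$. Then $\|u-y\|\le\delta\|y\|$ and $\|u-u'\|\le\delta\|u'\|$. So the angle between $y$ and $u'$ is at most $2\arcsin\delta$, and

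$$-y^Tu'\le-(1-2\delta^2)\frac{1-\delta}{1+\delta}\|y\|^2.$$

In particular, by Theorem 3 with $N=1$, each agent would converge if it ignored its neighbors.

Suppose that $\mathcal M_k$ has period $P$. A *trap* is a nonempty bounded open set $\mathcal U\subset\mathbb R^{Nl}$ such that $d>0$ on $\overline{\mathcal U}$ and $\mathcal M_{P-1}\circ\cdots\circ\mathcal M_0$ maps $\overline{\mathcal U}$ into $\mathcal U$.

**Lemma 6** *If a trap exists, then for all initial values, $x^*$, $\{M_m\}$ and step-sizes satisfying C1, with positive probability $\limsup_k\max_{i,j}\|x_{i,k}-x_{j,k}\|>0$.*

*Proof* By compactness and continuity, there are $\eta$ and $R$ such that a trajectory starting a period in $\mathcal U$, with perturbations $\|U_k\|\le\eta$, stays in $\{\|Z\|\le R\}$ and ends the period in $\mathcal U$. Choose $m$ with $M_m>2(R+\|z^*\|)$. Such a trajectory is not truncated when all truncation numbers equal $m$.

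Since $u_k\to0$ almost surely, there is a multiple $s>m$ of $P$ for which the event $\{C_Ru_k\le\eta\text{ for all }k\ge s\}$ has positive probability.

While the truncation numbers are equal, $(x'_{i,k+1})_i$ has a nondegenerate Gaussian conditional law. Hence, with positive probability, all agents truncate at each of the first $m$ steps, none truncates in the next $s-m$ steps, and $Z_s\in\mathcal U$. The two events are independent. On their intersection, induction using (13) shows that $Z_k\in\mathcal U$ at every later multiple of $P$. $\square$

### 6.1 A doubly stochastic network

*Proof of the upper bound in Theorem 1* Let $\sin(\pi/(2N))<\delta<1/\sqrt2$. Use the fixed ring $w_{jj}=w_{j,j+1}=1/2$, with indices modulo $N$. Let $\omega=e^{\mathrm i\pi/N}$. Set $\psi_{k+1}=0$ near each point $\omega^{2j+k}$. Near each point $y=\omega^{2j+k+1}$ set

$$\psi_{k+1}(z)=-\Big(1-\cos\frac\pi N\Big)y+\frac\delta2(z-y).$$

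The difference quotient between centers of different types is at most

$$\frac{1-\cos(\pi/N)}{|1-\omega|}=\sin\frac\pi{2N}.$$

Between centers of the second type it is $2\sin^2(\pi/(2N))\le\sin(\pi/(2N))$, because $N\ge3$. So these formulas define a $\delta$-Lipschitz map on a union of sufficiently small balls.

By Kirszbraun's theorem [20], a Lipschitz map on a subset of a Euclidean space extends to the whole space with the same constant. Convolve the extension with a smooth radial probability kernel of small support. This preserves the formulas on smaller balls and gives C6. We choose these maps periodically in $k$.

Let $Z_k^\circ=(\omega^{2j+k})_j$. Since

$$\tfrac12(\omega^{2j+k}+\omega^{2j+k+2})=\cos(\pi/N)\,\omega^{2j+k+1},$$

for all small $U$ we have

$$\mathcal M_k(Z_k^\circ+U)=Z_{k+1}^\circ+\frac{WU}{1+\delta/2}.$$

A small ball about $Z_0^\circ$ is therefore a trap with $P=2N$, and Lemma 6 applies. $\square$

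**Remark 3** The dynamics in this example can be made time-invariant. Let $\Omega$ be the rotation by $\pi/N$, and take $\psi_k=\Omega^k\psi_0\Omega^{-k}$, $A_k=\Omega^{-k}$ and $b_k=0$. Then $g_k=(\mathrm{id}+\psi_0)\circ\Omega^{-1}\circ(\mathrm{id}+\psi_0)^{-1}$ is a uniform turn in slightly curved coordinates.

### 6.2 An unbalanced network

We amplify a small distortion through $n$ levels of a recursion. This needs $O(n)$ stored points. Each is protected from the rest of the network by $O(n)$ agents, so $N=O(n^2)$.

*Proof of the upper bound in Theorem 2* Let $n$ be the largest integer with $(2n+3)(11n+1)\le N$. We assume that $n$ is large.

*Step 1: amplification.* For $a,b\in\mathbb C$ and $\beta>0$, put

$$[a,b]_\beta=a+t(b-a),\qquad t=\frac{1+\mathrm i\beta}2.$$

If $c=[a,b]_\beta$, direct calculation gives

$$\big[[a,c]_\beta,[c,b]_\beta\big]_\beta=a+(3t^2-2t^3)(b-a)=[a,b]_{\beta'},\qquad\beta'=\frac{3\beta+\beta^3}2.\tag{16}$$

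Choose $\beta_0,\dots,\beta_n>0$ with $\beta_{j+1}=\beta_j'$ and $\beta_n=\sqrt3$. Then $\beta_j<1$ for $j<n$, and

$$2^{-n}\le\beta_0\le\sqrt3\,(2/3)^n.\tag{17}$$

Consider $2n+3$ registers $\mathsf T_0,\mathsf T_1,\mathsf T_2$ and $\mathsf D_j,\mathsf E_j$ for $1\le j\le n$. The *instruction* $\mathsf R_0(\mathsf A,\mathsf B;\mathsf F)$ writes $[\mathsf A,\mathsf B]_{\beta_0}$ into $\mathsf F$. The routine $\mathsf R_j(\mathsf A,\mathsf B;\mathsf F)$ runs, in order,

$$\mathsf R_{j-1}(\mathsf A,\mathsf B;\mathsf F),\quad\mathsf R_{j-1}(\mathsf A,\mathsf F;\mathsf D_j),\quad\mathsf R_{j-1}(\mathsf F,\mathsf B;\mathsf E_j),\quad\mathsf R_{j-1}(\mathsf D_j,\mathsf E_j;\mathsf F).$$

By (16), it writes $[\mathsf A,\mathsf B]_{\beta_j}$ into $\mathsf F$.

A *cycle* consists of $\mathsf R_n(\mathsf T_i,\mathsf T_{i+1};\mathsf T_{i+2})$ for $i=0,1,2$, with indices modulo 3. It has $3\cdot4^n$ instructions and writes every register. Let the $\mathsf T_i$ hold the vertices of a positively oriented equilateral triangle of side 1, centered at the origin. A cycle restores these values. Each $\mathsf D_j$ and $\mathsf E_j$ is written before it is read, so we may initialize it with its value at the end of a cycle. The run is then periodic, and we call its values *nominal*.

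In each subcall, the distance between the inputs is multiplied by $1$, $|t|$, $|1-t|$ or $2|t(1-t)|$. All these factors lie in $[1/2,1]$. Hence the inputs of every instruction are at distance between $2^{-n}$ and $1$, and the output is within distance 1 of them. All nominal values therefore have modulus at most $1+3\cdot4^n\le K-1$, where $K=4^{n+1}$.

*Step 2: the network.* Let $m=11n$. Each register consists of $m$ agents, called cells $0,\dots,m-1$. The remaining agents, at least $2n+3$ in number, are *relays* arranged on a directed ring. Assign a register to each relay, using every register at least once. The neighbors are as follows.

- A relay listens to itself, the next relay, and cell 0 of its register.
- In a *holding* register, cell $s$ listens to cells $0$, $s$ and $s+1$. Here cell $m$ means a fixed relay.
- In a register that is *reading* $\mathsf A$, cell $s$ listens to its own cells $s$ and $s+1 \pmod m$, and to cells 0 and 1 of $\mathsf A$.

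Every agent gives equal weights to its neighbors, so all positive weights are at least $1/4$.

The instruction $\mathsf R_0(\mathsf A,\mathsf B;\mathsf F)$ takes $m+1$ steps. In the first $m$ steps $\mathsf F$ reads $\mathsf A$, and in the last it reads $\mathsf B$. All other registers hold. Following the listening relation, every agent reaches the relay ring, and the ring reaches every cell. So the graph is strongly connected at every step, and C4 holds with $B=1$.

*Step 3: the dynamics.* In the first $m$ steps of an instruction, take $\psi=0$. Let $a,b$ be its nominal inputs, $y=[a,b]_{\beta_0}$ and $r=|b-a|$. Fix a smooth function $\varphi:\mathbb R^l\to[0,1]$ that equals 1 on the ball of radius $1/8$, vanishes outside the ball of radius $1/4$, and has $\|\nabla\varphi\|\le10$. In the last step take

$$\psi(z)=\varphi\Big(\frac{z-y}r\Big)\Big(\frac{a+b}2-y+\beta_0(z-y)\Big).$$

Then $\|D\psi\|\le\delta\triangleq9\beta_0$. This map vanishes within distance $r/4$ of $a$ and of $b$, and

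$$z+\psi(z)=\frac{a+b}2+(1+\beta_0)(z-y)\qquad\text{for }\|z-y\|\le r/8.\tag{18}$$

For large $n$ we have $\Lambda\triangleq(1+\delta)/(1-\delta)\le7/6$.

*Step 4: the trap.* Put $e_0=2^{-n-4}$ and $\eta=10K(2/3)^{m-1}$. Since $(2/3)^{11}<2^{-6}$, (17) gives, for large $n$,

$$3\cdot4^n(m+2)\eta\le e_0\beta_0/2.\tag{19}$$

The *error* of a register is the distance of its cell 0 from its nominal value. Let $\Delta_s$ be the distance between its cells $s$ and $s+1$. Define $\mathcal U$ by three conditions:

(a) every agent has norm less than $5K$;

(b) $\Delta_s<\eta(3/2)^s$ for $0\le s\le m-2$ in every register;

(c) every error is less than $e_0$.

This set is nonempty, bounded and open. On its closure $d\ge1-2e_0$.

Suppose that, at the start of an instruction, (a) and (b) hold with non-strict inequalities and all errors are at most $e$, where $e+(m+2)\eta\le2e_0$. The following estimates are proved together, by induction over the steps of the instruction.

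*Holding registers.* By (a), $\Delta_{m-1}\le10K=\eta(3/2)^{m-1}$. Write $y_s=z_s+\psi(z_s)$ for the transformed state of cell $s$. The averages formed by cells $s+1$ and $s$ differ by $(y_{s+2}-y_s)/3$ if $s\ge1$, and by $(y_2-y_1)/3+(y_1-y_0)/6$ if $s=0$. Hence, for $0\le s\le m-2$, the new distances satisfy

$$\Delta_s^+\le\frac\Lambda3(\Delta_s+\Delta_{s+1})\le\frac{5\Lambda}6\,\eta(3/2)^s<\eta(3/2)^s.$$

Cell 0 moves by at most $\Lambda\Delta_0/2\le\eta$ per step. Whenever cells 0 and 1 are read, they are within $e+(m+1)\eta$ of the nominal value. In particular their norms are at most $K$.

*Norms.* In the reading register, cell 0 has norm at most $K$ initially and after the first step. After $j$ steps, $2\le j\le m$, all its cells have norm at most $K+4K2^{-j}\le2K$. Every agent gives weight at least $1/4$ to cell 0 of some register, and $\|\mathcal M_k(Z)_i\|\le\Lambda\sum_jw_{ij}(k)\|z_j\|$. So every new norm is at most

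$$\Lambda\big(\tfrac14\cdot2K+\tfrac34\cdot5K\big)<5K.$$

*The reading register.* The largest distance between cyclically adjacent cells is at least halved in each of the first $m$ steps. In the last step it is multiplied by at most $\Lambda/2$. It ends at most $10K2^{-m}<\eta$, so (b) holds at the end.

After the first $m$ steps, every cell is within

$$e+(m+1)\eta+6K2^{-m}\le e+(m+2)\eta\le r/8$$

of $a$. In the last step it gives total weight $1/2$ to points this close to $a$, and total weight $1/2$ to points this close to $b$. By (18), the new error is at most $e/(1+\beta_0)+(m+2)\eta$.

Now start a cycle in $\overline{\mathcal U}$. After $i$ instructions, all errors are at most $e_0+i(m+2)\eta$. The registers already written have errors at most $e_0/(1+\beta_0)+i(m+2)\eta$. By (19), the hypothesis on $e$ holds throughout. At the end of the cycle every register has been written, so every error is at most

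$$\frac{e_0}{1+\beta_0}+\frac{e_0\beta_0}2<e_0.$$

Conditions (a) and (b) also hold strictly. Thus $\mathcal U$ is a trap, and Lemma 6 gives $\delta_{\rm row}\le9\sqrt3\,(2/3)^n$.

Finally, $n=\sqrt{N/22}-O(1)$ and $\log(3/2)/\sqrt{22}>1/12$. Hence $\delta_{\rm row}\le e^{-\sqrt N/12}$ for large $N$. $\square$

## 7 Conclusion

Under C1–C7, the algorithm of [1] tolerates nonlinearity that does not vanish with time, but in dimension at least two the tolerated amount decreases with the size of the network. It is of order $1/N$ for doubly stochastic networks. For row stochastic networks with fixed $\kappa\le1/4$ and $B$, it is $\exp(-\Theta(\sqrt N))$, and failure at this scale already occurs with equal neighbor weights and graphs that are strongly connected at every step.

The factor $\pi$ between the bounds of Theorem 1 and the constant in the exponent of Theorem 2 remain open.

## 8 Notations

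| Symbol | Meaning |
|---|---|
| $\delta$ | Bound on the distortion in (2) |
| $\mu(k)$ | Influence of the agents, given by $\Phi(t,k)\to\mathbf 1\mu^T(k)$ |
| $p_0$ | $\kappa^{NB}$ |
| $d(Z)$ | Largest distance between two agents |
| $\mathcal M_k$ | Prediction followed by averaging, in the coordinates of the flow |
| $V$ | Variation of the network |
| $v_x$, $D\phi$ | Gradient of $v$, Jacobian matrix of $\phi$ |
| $\mathbb I$ | Indicator function |
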